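# Minimax Conditional Prediction with Unknown Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals that cover the response at every feature value have infinite expected length unless something is assumed about the data. Posterior conformal prediction is motivated by one such assumption: the conditional law of the nonconformity score is a mixture of cluster distributions. We determine when this assumption delivers finite-sample conditional validity. The cluster distributions are arbitrary, and the membership probabilities are only known to lie in a class $\Pi$. Conditionally valid intervals can converge uniformly to the oracle intervals if and only if $\Pi$ cannot *isolate* arbitrarily many points, in a scale-sensitive sense. We construct one procedure, *minimax conditional prediction* (MCP), that is conditionally valid for every $\Pi$. For any fixed number of clusters, it is also minimax optimal up to logarithmic factors for every $\Pi$, without convexity or smoothness. For hard clusterings the optimal error is $\sqrt{\iota/n}$ up to logarithms, where $\iota$ is the largest number of points each of which can be placed in a cluster containing none of the others. The results concern statistical rather than computational feasibility.

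## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns any fitted model into prediction intervals with a finite-sample coverage guarantee. That guarantee is a population average. A hospital whose intervals for length of stay cover 90% of patients may still miss most patients with one uncommon condition. Protecting each patient calls for an assumption about which patients resemble one another. This paper identifies which assumptions of this kind suffice, and what they cost.

### 1.1 Learned clusters or true clusters?

Let $\hat\mu$ be a pre-fitted model and let $R_i=|Y_i-\hat\mu(X_i)|$ be the nonconformity scores. A method uses $(X_i,R_i)_{i\le n}$, the test feature $X_{n+1}$ and possibly auxiliary randomness to choose a set $\hat A\subseteq[0,\infty)$. It reports $\{y:|y-\hat\mu(X_{n+1})|\in\hat A\}$. The method is *conditionally valid* if

$$
\mathbb P\{R_{n+1}\notin\hat A\mid X_{n+1}\}\le\alpha\quad\text{almost surely}.\tag{1}
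$$

For nonatomic features and no assumptions, (1) forces infinite expected length (Vovk, 2012; Lei and Wasserman, 2014).

Zhang and Candès (2024) propose to measure resemblance through the mixture model

$$
R_i\mid X_i=x\ \sim\ F_x=\sum_{k=1}^K\pi_k(x)F^{(k)}.\tag{2}
$$

Their posterior conformal prediction (PCP) is valid, free of assumptions, conditional on a randomized estimate of $\pi(X_{n+1})$. Their bounds on the probability in (1) depend on how well the weights match the true $\pi$, which the user does not know. Can (1) itself be attained when $\pi$ has to be learned?

Accurate estimation of $\pi$ is not enough. Suppose one cluster is an unknown age bracket. Brackets are easy to estimate, yet any new patient could be the only member of a very narrow one. If the cluster instead consists of everyone above an unknown age, then only the oldest and the youngest patient can be singled out. We will show that a quantitative version of this distinction decides the question for every class of membership probabilities.

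### 1.2 Validity over a class of membership probabilities

Write $N=n+1$ and fix a class $\Pi$ of membership maps $x\mapsto\pi(x)$. The model $\mathcal M(\Pi)$ consists of all laws under which $X_1,\dots,X_N$ are exchangeable and, given the features, the scores are independent and follow (2) for some $\pi\in\Pi$. The cluster distributions are unrestricted, except that each $F_x$ must be continuous. We allow $K=\infty$, meaning that the clusters are indexed by any infinite measurable space and the sum in (2) is an integral.

Reporting the whole line is always valid, so we compare methods with the oracle set $[0,q(x)]$, where $F_x(q(x))=1-\alpha$. Define

$$
\operatorname{err}(\hat A)=\sup_{\mathcal M(\Pi)}\mathbb P\{R_{n+1}\in\hat A\,\triangle\,[0,q(X_{n+1})]\},\qquad \mathcal E_n(\Pi)=\inf_{\hat A}\operatorname{err}(\hat A).\tag{3}
$$

The infimum is over all methods obeying (1) throughout $\mathcal M(\Pi)$. When $\hat A=[0,\hat q]$, the probability in (3) is $\mathbb E|F_{X_{n+1}}(\hat q)-(1-\alpha)|$. This is the mean error in coverage given both the validation data and the test feature.

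The class $\Pi$ enters our results through

$$
\mathcal G=\Big\{x\mapsto\sum_kc_k\pi_k(x):\ \pi\in\Pi,\ c_k\in[0,1]\Big\}.\tag{4}
$$

This class contains the constants in $[0,1]$ and is closed under $g\mapsto1-g$. It also contains $x\mapsto\int\varphi\,dF_x$ for every $[0,1]$-valued $\varphi$. For measurability, we assume that some countable subset of $\mathcal G$ is dense in $\mathcal G$ on every finite set of features.

**Notation.** Set $\alpha_0=\min\{\alpha,1-\alpha\}$ and $L=K\log N$, and assume $N\ge2/\alpha_0$. The positive constants $c,C$ are universal, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change between occurrences.

### 1.3 Preview of results

MCP satisfies (1) for every class (Theorem 1). When $K$ is finite, its error is at most $C_\alpha L^3(\mathcal E_n(\Pi)+1/n)$ (Theorem 2). For any $K$, we have $\mathcal E_n(\Pi)\to0$ exactly when a combinatorial quantity, the isolation number, is finite at every scale (Theorem 3). The same quantity gives the following rates (Theorem 4).

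| Membership class, with $K$ fixed | $\mathcal E_n(\Pi)$, up to logarithms |
|---|---|
| Any class of hard clusterings | $\min\{1,\sqrt{\iota/n}\}$ |
| One split on one of $d$ features | $\min\{1,\sqrt{d/n}\}$ |
| Monotone in one feature | $n^{-1/3}$ |
| Lipschitz on $[0,1]^d$, with $d$ fixed | $n^{-1/(d+2)}$ |
| Intervals on $\mathbb R$; half-planes or logistic gates on $\mathbb R^2$ | does not tend to zero |

### 1.4 Related work

One line of work weakens (1) to coverage over prescribed subgroups or shifts (Barber et al., 2021; Gibbs et al., 2025). There, feasibility is governed by the VC or linear dimension of the prescribed family. A second line bounds the gap in (1) for particular algorithms in terms of smoothness or estimation error (Hore and Barber, 2025; Plassier et al., 2025; Min et al., 2026; Conrad et al., 2026). Tibshirani et al. (2026) revisit impossibility and optimality through hypothesis testing. We keep (1) exactly, allow an arbitrary class $\Pi$, and compare against all valid methods. We know of no earlier characterization, or general optimality theorem, for model (2).

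Optimal confidence intervals for linear functionals are well understood over convex classes (Donoho, 1994). Classes of clusterings are not convex, so that theory does not apply.

The isolation number is a scale-sensitive relative of the star number of Hanneke and Yang (2015). Foster et al. (2020) introduced a different real-valued version, and El-Yaniv and Wiener (2010) studied the related problem of classifying without error by abstaining. The usual disagreement argument multiplies such a parameter by a VC dimension or log-cardinality. Theorem 4 has no such factor. To avoid it, we use the idea of taking unions of independent sparse random sets, which Brakensiek and Guruswami (2025) developed from Gilmer (2022). Other borrowed tools are credited where they appear.

## 2 Minimax conditional prediction (MCP)

### 2.1 Confidence intervals with binary labels

We start with an auxiliary problem. Fix features $x_1,\dots,x_N$, and let $G\subseteq[0,1]^N$ be the restriction of $\mathcal G$ to them. For $g\in G$, let $B_1,\dots,B_N$ be independent with $B_i\sim\operatorname{Ber}(g_i)$. A *rule* gives each index $j$ a closed interval $I_j(B)\subseteq[0,1]$ that does not depend on $B_j$. We judge it by the interval score (Gneiting and Raftery, 2007):

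$$
V(x_{1:N})=\min_I\ \sup_{g\in G}\ \frac1N\sum_{j=1}^N\mathbb E_g\Big[\,|I_j(B)|+\Lambda\operatorname{dist}(g_j,I_j(B))\Big].\tag{5}
$$

Here $\Lambda=N^{20\kappa}$, where $\kappa=K+1$ if $K<N$ and $\kappa=1$ otherwise.

This is a convex program in the finitely many endpoints, and $V\le1$. Let $I^*$ be its minimizer of least Euclidean norm. This minimizer is unique, so it is equivariant under permutations of the features. Although (5) averages over $j$, the penalty $\Lambda$ is so large that no single index can be sacrificed.

### 2.2 MCP interval with continuous scores

Compute $I^*$ from $X_1,\dots,X_N$. Let $\Phi$ be the set of step functions $\varphi:[0,\infty)\to[0,1]$ with at most $\kappa+1$ pieces. For $\varphi\in\Phi$, average the endpoints of $I_N^*(B)$ over independent labels $B_i\sim\operatorname{Ber}(\varphi(R_i))$, $i\le n$. Then move each endpoint outward by $2/N$, and call the result $\hat I(\varphi)$. For $a\in(0,1)$, set

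$$
\begin{aligned}
\hat{\mathcal F}&=\Big\{\text{continuous laws }F\text{ on }[0,\infty):\ \textstyle\int\varphi\,dF\in\hat I(\varphi)\ \text{for all }\varphi\in\Phi\Big\},\\
\hat q_a&=\inf\{t\ge0:\ F(t)\ge1-a\ \text{for all }F\in\hat{\mathcal F}\}.
\end{aligned}\tag{6}
$$

The MCP interval is $[\hat\mu(X_{n+1})\pm\hat q_a]$ with $a=\alpha-N^{-2}$. It is a deterministic function of the data.

**Theorem 1.** *For every $\Pi$, every law in $\mathcal M(\Pi)$ and every $a\in(0,1)$,*

$$
\mathbb P\{F_{X_{n+1}}(\hat q_a)\ge1-a\mid X_1,\dots,X_{n+1}\}\ge1-N^{-2}.
$$

*In particular, MCP satisfies (1).*

The guarantee conditions on all the features, so it survives arbitrary covariate shift. It also holds with high probability over the validation scores. The next theorem shows that these strengthenings are nearly free.

**Theorem 2.** *Let $K<\infty$. For every $\Pi$, every law in $\mathcal M(\Pi)$ and every $a\in(0,1)$,*

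$$
\mathbb E|F_{X_{n+1}}(\hat q_a)-(1-a)|\le CL\big(\mathbb E\,V(X_{1:N})+1/N\big).\tag{7}
$$

*Conversely, for all $x_1,\dots,x_N$,*

$$
V(x_{1:N})\le C_\alpha\big(L^2\mathcal E_n(\Pi)+1/N\big).\tag{8}
$$

*Consequently, $\ \mathcal E_n(\Pi)\le\operatorname{err}(\mathrm{MCP})\le C_\alpha L^3\big(\mathcal E_n(\Pi)+1/n\big)$.*

The difficulty in (8) is that a competitor only needs to cover on average over the validation data. It could undercover most of the time and compensate with a rare, very large set. We feed the competitor artificially noisy scores and average over the added noise. Reverse hypercontractivity then turns its rare compensations into a signal that is present with overwhelming probability.

Like PCP, the method can retain marginal validity when the model is wrong.

**Proposition 1.** *Let $n'=\lceil n/2\rceil$ and suppose $a=\alpha-1/n'-\sqrt{(\log n)/n'}>0$. Compute $\hat q_a(\cdot)$, as a function of the test feature, from the first $n-n'$ points. Let $Q$ be the $\lceil(1-\alpha)(n'+1)\rceil$-th smallest value of $R_i-\hat q_a(X_i)$ among the other $n'$ points. The threshold $\hat q_a(X_{n+1})+\max\{Q,0\}$ is marginally valid for all exchangeable data. Under $\mathcal M(\Pi)$ it satisfies (1), and its mean coverage error is at most $\mathbb E|F_{X_{n+1}}(\hat q_a)-(1-a)|+C\sqrt{(\log n)/n}$.*

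## 3 Characterizing conditional validity

Call points $x_1,\dots,x_s$, not necessarily distinct, *$(\gamma,\eta)$-isolated* if there are closed intervals $W_1,\dots,W_s$ of length $\eta$ and functions $g_1,\dots,g_s\in\mathcal G$ such that

$$
g_j(x_i)\in W_i\quad\text{for all }i\ne j,\qquad\operatorname{dist}(g_j(x_j),W_j)\ge\gamma.\tag{9}
$$

We call the $W_i$ windows and the $g_j$ witnesses. The *isolation number* $\mathfrak s(\gamma,\eta)$ is the supremum of such $s$. It is nonincreasing in $\gamma$ and nondecreasing in $\eta$. In the hospital example, it counts the patients who could each be unusual while all the others look as expected.

**Theorem 3.** *For any class $\Pi$, with $K\le\infty$, the following are equivalent.*

1. *$\mathcal E_n(\Pi)\to0$.*
2. *$\operatorname{err}(\mathrm{MCP})\to0$.*
3. *For every $\gamma>0$ there is $\eta>0$ with $\mathfrak s(\gamma,\eta)<\infty$.*

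*If condition 3 fails at $\gamma$, then $\mathcal E_n(\Pi)\ge\alpha_0\gamma/8$ for every $n$. This remains true when the model is restricted to i.i.d. data.*

The case $K=\infty$ takes the theorem well beyond finite mixtures. Consider any family of continuous conditional laws that is preserved when the score is passed through a Markov kernel with continuous output. Bounds on the total variation distance between $F_x$ and $F_{x'}$ are an example. Such a family has the form (2): index the clusters by $[0,\infty)$ and let $\Pi$ be the family itself. Theorem 3 therefore covers every assumption that, in this sense, restricts how the score distribution varies with $x$ but leaves its shape free.

## 4 Optimal rates

**Theorem 4.** *Let $K<\infty$ and $\epsilon\in[1/n,1]$, and put $s_\epsilon=\sup_{\epsilon\le w\le1}\mathfrak s\big(w/(512L),w\big)$. Then*

$$
\mathcal E_n(\Pi)\ge c_\alpha\min\Big\{\epsilon,\ \frac1{\log n}\sqrt{\frac{\mathfrak s(\epsilon,0)}n}\Big\},\tag{10}
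$$

$$
\operatorname{err}(\mathrm{MCP})\le C\Big(L\epsilon+L^{9/2}\sqrt{\frac{s_\epsilon}n}\Big).\tag{11}
$$

*The lower bound remains true for i.i.d. data.*

The bounds match for every class of hard clusterings, that is, whenever each $\pi(x)$ is a point mass. Let $\iota$ be the supremum of the sizes of finite sets in which each point is separated from all the others by some clustering in $\Pi$.

**Corollary 1.** *For any class of hard clusterings with $K<\infty$,*

$$
c_\alpha\min\Big\{1,\frac1{\log n}\sqrt{\frac\iota n}\Big\}\le\mathcal E_n(\Pi)\le CL^5\sqrt{\frac\iota n}.
$$

*If $\iota>n/(1-\alpha)$, every conditionally valid method has infinite expected length under an i.i.d. law in which the scores are independent of the features.*

Suppose the clusters come from one split on one of $d$ features. The VC dimension is of order $\log d$, but $\iota=2d$. Conditional validity then needs exponentially more data than learning the split does. The remaining entries of the table are verified in Appendix A.7.

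MCP also adapts to favorable features, because the proof of (11) only counts isolated sets among the observed points. For half-planes, $\iota=\infty$. Yet if the features are i.i.d. uniform on a square, the mean coverage error of MCP is at most $n^{-1/3}$ up to logarithms.

## 5 Discussion

For every class of membership probabilities, we have determined whether model (2) permits conditionally valid intervals that converge uniformly to the oracle. For fixed $K$, one method attains the optimal error up to logarithms. Three limitations remain.

**Computation.** Program (5) has exponentially many variables, and we have not optimized constants or logarithms. MCP is a benchmark for practical methods such as PCP, not a replacement for them.

**Sharper formulas.** Theorem 2 is polynomially loose in $K$. For soft memberships it identifies the rate through $V$, but the combinatorial bounds (10) and (11) are not shown to match for every class.

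**Individual distributions.** Theorem 3 concerns uniform convergence. As the half-plane example shows, a class that fails its condition can be tractable under particular laws. We do not characterize those laws.

## Appendix A. Technical proofs

For the upper bounds we condition on the features and write $F_j=F_{x_j}$ and $\bar F=N^{-1}\sum_jF_j$. A subscript $j$ on $\hat I$, $\hat{\mathcal F}$ or $\hat q$ means that index $j$ plays the role of the test point. By equivariance and exchangeability, it suffices to bound the error averaged over $j$.

### A.1 Proof of Theorem 1

We show that $F_N\in\hat{\mathcal F}$ with probability at least $1-N^{-2}$. On this event $F_N(\hat q_a)\ge1-a$, so the miscoverage is at most $a+N^{-2}$.

Cut $[0,\infty)$ into $M=N^4$ intervals, called cells, each of $\bar F$-mass $1/M$. Two validation scores share a cell with probability at most $M(N/M)^2/2=N^{-2}/2$.

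Let $\Phi_0$ consist of the functions in $\Phi$ that are constant on cells and take values in $\{0,1/M,\dots,1\}$. Then $|\Phi_0|\le M^\kappa(M+1)^{\kappa+1}\le N^{15\kappa}$.

Write $\bar I(\varphi)$ for the averaged interval before enlargement. For fixed $\varphi$, the labels $B_i$ are marginally independent with means $g_i=\int\varphi\,dF_i$, and $g\in G$. Since $V\le1$, Jensen's inequality gives $\mathbb E\operatorname{dist}(g_N,\bar I(\varphi))\le N/\Lambda$. By Markov's inequality, this distance is at most $1/N$ for all $\varphi\in\Phi_0$, except with probability $N^{15\kappa+2}/\Lambda\le N^{-2}/2$.

Suppose neither exceptional event occurs, and take any $\varphi\in\Phi$. Pick one point in each cell, choosing the validation score if the cell contains one. On that cell, let $\varphi_0$ equal the value of $\varphi$ at the chosen point, rounded to a multiple of $1/M$. Then $\varphi_0\in\Phi_0$. Moreover, $|\varphi-\varphi_0|\le1/M$ at every validation score, and everywhere outside at most $\kappa$ cells.

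It follows that the endpoints of $\bar I(\varphi)$ and $\bar I(\varphi_0)$ differ by at most $n/M$, and the two integrals against $F_N$ differ by at most $(1+\kappa N)/M$. Since $\kappa\le N$, these errors total at most $1/N$. Hence $\int\varphi\,dF_N\in\hat I(\varphi)$. ∎

### A.2 Proof of Theorem 2

**The upper bound (7).** The bound is trivial if $K\ge N$, so assume $K<N$.

The vectors $v(t)=(F^{(k)}(t))_{k\le K}$ span a space of some dimension $K'\le K$. Choose $t_1,\dots,t_{K'}$ so that the parallelepiped spanned by the $v(t_l)$ has at least half the supremal volume. This is an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, $v(t)=\sum_lc_l(t)v(t_l)$ with $|c_l(t)|\le2$. Therefore

$$
\psi_t=\frac12+\frac1{6K}\Big(\mathbb 1_{[0,t]}-\sum_lc_l(t)\mathbb 1_{[0,t_l]}\Big)
$$

belongs to $\Phi$ and has mean $1/2$ under every $F_i$. If $F_j\in\hat{\mathcal F}_j$, then every $F\in\hat{\mathcal F}_j$ satisfies

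$$
|F(t)-F_j(t)|\le\omega_j(t):=6K|\hat I_j(\psi_t)|+2\sum_l|\hat I_j(\mathbb 1_{[0,t_l]})|.
$$

The expected length of $\hat I_j(\varphi)$ depends on $\varphi$ only through the mean vector $(\int\varphi\,dF_i)_i$. So $\bar\omega_j=\mathbb E\,\omega_j(t)$ does not depend on $t$. By (5), $N^{-1}\sum_j\bar\omega_j\le8K(V+4/N)$.

For $u\in(0,a)$, choose $t$ with $F_j(t)=1-a+u$. If $F_j\in\hat{\mathcal F}_j$ and $\omega_j(t)\le u$, then $\hat q_j\le t$, and so $0\le F_j(\hat q_j)-(1-a)\le u$. By Markov's inequality and $\bar\omega_j\ge1/N$,

$$
\mathbb E|F_j(\hat q_j)-(1-a)|\le N^{-2}+\int_0^1\min\{1,\bar\omega_j/u\}\,du\le N^{-2}+\bar\omega_j(1+\log N).
$$

Averaging over $j$ proves (7).

**A family of score distributions.** Fix $\tau\in(0,1/4]$. For $v\in[0,1]$, let $H_v$ have density $\frac12-\tau v$ on $[0,1]$ and $\frac12+\tau v$ on $(1,2]$. Since $H_v$ is affine in $v$, the conditional law $x\mapsto H_{g(x)}$ is in the model for every $g\in\mathcal G$.

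Let $O_v=[0,q_v]$ be the oracle set for $H_v$, and let $\ell_v(A)=H_v(A\triangle O_v)$. For $v\le v'$,

$$
H_{v'}(O_v)=1-\alpha-\tau(v'-v)\min\{q_v,2-q_v\},
$$

and the minimum lies in $[\alpha_0,1]$. All density ratios in the family are at most 2. In particular $2\ell_v(A)\ge H_{v'}(A)-H_{v'}(O_v)$, which gives

$$
\mathbb E\,H_{v'}(\hat A)\ge1-\alpha\quad\Longrightarrow\quad\mathbb E\,\ell_v(\hat A)\ge\alpha_0\tau(v'-v)/2.\tag{12}
$$

The triangle inequality for symmetric differences gives

$$
\ell_v(A)\le2\ell_{v'}(A)+2\tau(v'-v).\tag{13}
$$

**The converse (8).** We use the reverse hypercontractive inequality of Mossel et al. (2013), which Liu et al. (2020) applied to converses in information theory. Let $B$ have independent coordinates on finite spaces. Obtain $B'$ by independently keeping each coordinate with probability $\rho$ and resampling it otherwise. For $f\ge0$ and $p'<p<1$,

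$$
\big\|\mathbb E[f(B')\mid B]\big\|_{p'}\ge\|f(B)\|_p\qquad\text{whenever }\rho\le\frac{1-p}{1-p'},\tag{14}
$$

where $\|Z\|_p=(\mathbb EZ^p)^{1/p}$.

Take $r=2\log\Lambda\le80L$, $\rho=(r+1)^{-2}$ and $\tau=\rho/4$. Since $\Lambda\ge2^{20}$, we have $\tau\ge1/\Lambda$.

Let $\hat A$ be any conditionally valid method. Given labels $B$, draw independent scores $R_i\sim H_{B_i}$. Run the method with test feature $x_j$ and the other points in uniformly random order, and call its output $\hat A_j$. Define

$$
\phi_{j,v}(B)=\mathbb E[\ell_v(\hat A_j)\mid B],
$$

which does not depend on $B_j$.

Suppose $B_i\sim\operatorname{Ber}(g_i)$ with $g\in G$. Then the scores are independent with laws $H_{g_i}$. A uniformly random ordering of $x_1,\dots,x_N$ is exchangeable, so

$$
\mathbb E\,H_{g_j}(\hat A_j)\ge1-\alpha\ \text{ for all }j,\qquad\frac1N\sum_j\mathbb E\,\phi_{j,g_j}\le\operatorname{err}(\hat A).
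$$

The same scores can be generated from $B'$. Draw $R_i$ uniformly from $(1,2]$ with probability $\frac12+\frac14\{B_i'-(1-\rho)g_i\}$, and uniformly from $[0,1]$ otherwise. Given $B$, this probability averages to $\frac12+\tau B_i$, as required. Hence $\phi=\phi_{j,v}$ has the form $\mathbb E[f(B')\mid B]$ with $0\le f\le1$.

Apply (14) with $p=r/(r+1)$ and $p'=-r$. If $\mathbb E\phi\ge e^{-r}$, then $\|f\|_p\ge(\mathbb E\phi)^{1+1/r}\ge\mathbb E\phi/e$. Markov's inequality for $\phi^{-r}$ then gives

$$
\mathbb P\{\phi<e^{-2}\,\mathbb E\phi\}\le e^{-r}=\Lambda^{-2}.\tag{15}
$$

Put $\beta=2e^2/(\alpha_0\tau)$ and

$$
U_j=\min\Big\{1,\ \min_{v\in\{0,1/N,\dots,1\}}\big(v+1/N+\beta\phi_{j,v}\big)\Big\}.
$$

For a grid point $v<g_j-1/N$, (12) gives $\mathbb E\phi_{j,v}\ge e^2(g_j-v)/\beta\ge\alpha_0\tau/(2N)\ge\Lambda^{-2}$. If $U_j<g_j$, then $\phi_{j,v}<(g_j-v)/\beta$ for some such $v$. So (15) yields $\mathbb P\{U_j<g_j\}\le N\Lambda^{-2}$.

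Taking $v$ to be $g_j$ rounded down to the grid, and using (13),

$$
\frac1N\sum_j\mathbb E(U_j-g_j)_+\le\frac{1+2\beta\tau}N+2\beta\operatorname{err}(\hat A).
$$

The function $1-U_j(1-B)$ is a lower endpoint with the mirrored properties. Let $I_j$ be the interval between the two endpoints, or a single point if they cross. This rule has objective value at most $C_\alpha(L^2\operatorname{err}(\hat A)+1/N)+2N/\Lambda$ in (5). Taking the infimum over $\hat A$ proves (8). ∎

### A.3 Proof of Proposition 1

Miscoverage implies $R_{n+1}-\hat q_a(X_{n+1})>Q$. By exchangeability this has probability at most $\alpha$. Conditional validity follows from Theorem 1, since the threshold is only enlarged.

It remains to show that $\mathbb P\{Q>0\}\le C/n$ under the model. By Theorem 1 and a union bound, with probability at least $1-C/n$ we have $F_{X_i}(\hat q_a(X_i))\ge1-a$ at all $n'$ held-out points. On this event, $Q>0$ requires more than $\alpha n'-1$ of the independent uniform variables $F_{X_i}(R_i)$ to be at least $1-a$. By Hoeffding's inequality, that has probability at most $n^{-2}$. ∎

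### A.4 Two counting lemmas

Both lemmas adapt standard arguments for the star number (Hanneke and Yang, 2015). In the upper bounds, isolation numbers may be computed among the $N$ given indices. They are then at most $N$, and at most those of $\mathcal G$.

**Lemma 1.** *Fix $A\subseteq[N]$ and windows $(W_i)_{i\in A}$ of length $\eta$. For $T\subseteq A$, let $\Gamma(T)$ be the set of $j\in A$ for which some $g\in G$ has $\operatorname{dist}(g_j,W_j)\ge\gamma$ and $g_i\in W_i$ for all $i\in T\setminus\{j\}$. If $T$ contains each element of $A$ independently with probability $\lambda$, then $\mathbb E|\Gamma(T)|\le\mathfrak s(\gamma,\eta)/\lambda$.*

*Proof.* The events $\{j\in T\}$ and $\{j\in\Gamma(T)\}$ are independent, so $\lambda\,\mathbb E|\Gamma(T)|=\mathbb E|T\cap\Gamma(T)|$. The set $T\cap\Gamma(T)$ is $(\gamma,\eta)$-isolated. ∎

**Lemma 2.** *Let $0<\eta\le\gamma$, $z\in\mathbb R^N$ and $D\ge0$. At most $\mathfrak s(\gamma,\eta)(1+4D/\eta)$ indices $j$ admit some $g\in G$ with $|g_j-z_j|\ge2\gamma$ and $\sum_{i\ne j}|g_i-z_i|\le D$.*

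*Proof.* Form a graph on these indices. For each $j$, choose such a $g$ and join $j$ to the other vertices $i$ with $|g_i-z_i|>\eta/2$. There are at most $2D/\eta$ of these, so the average degree is at most $4D/\eta$. By Turán's theorem, some independent set contains a fraction at least $1/(1+4D/\eta)$ of the vertices. It is $(\gamma,\eta)$-isolated, with windows $[z_i\pm\eta/2]$. ∎

### A.5 Proof of Theorem 3

Condition 2 implies condition 1 by Theorem 1.

**Condition 3 is necessary.** Suppose it fails at $\gamma$. Take any $\eta\in(0,\gamma)$ and any $s$, and find $2s+1$ points that are $(\gamma,\eta)$-isolated. Discard one point and call its witness $g_0$. Replacing every $g$ by $1-g$ if needed, we obtain $s$ points and witnesses with

$$
g_j(x_j)-g_0(x_j)\ge\gamma,\qquad|g_j(x_i)-g_0(x_i)|\le\eta\quad(i\ne j).
$$

These points are distinct because $\eta<\gamma$.

Under $P_j$, let the data be i.i.d., with $X$ uniform on the $s$ points and $R\mid X\sim H_{g_j(X)}$, where $\tau=1/4$. For a valid method, let $Z_j=\ell_{g_0(x_j)}(\hat A(x_j))\in[0,1]$, where $\hat A(x_j)$ is its output at test feature $x_j$.

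By (12), $\mathbb E_jZ_j\ge\alpha_0\gamma/8$. The laws of the validation sample under $P_j$ and $P_0$ are within total variation distance $n(\eta+1/s)$. The error under $P_0$ is therefore

$$
\frac1s\sum_j\mathbb E_0Z_j\ge\alpha_0\gamma/8-n(\eta+1/s).
$$

Now let $\eta\to0$ and $s\to\infty$.

**Condition 3 implies $\sup_{x_{1:N}}V\to0$.** Fix $\gamma,\gamma'>0$. Choose positive $\eta\le\gamma$ and $\eta'\le\gamma'$ for which $s=\mathfrak s(\gamma,\eta)$ and $s'=\mathfrak s(\gamma',\eta')$ are finite. All estimates below are uniform in the features.

We first build a small net. Partition $[0,1]$ into finitely many bins of length at most $\eta'$. For $g\in G$, take windows of length $\eta'$ containing the bins of the $g_i$. Lemma 1, with gap $\gamma'$ and $\lambda=N^{-1/2}$, gives a set $T$ with $|T\cup\Gamma(T)|\le(1+s')\sqrt N$. Any element of $G$ with the same bins as $g$ on $T\cup\Gamma(T)$ is within $2\gamma'$ of $g$ in every coordinate. Choosing one representative for each such set and pattern of bins yields a sup-norm $2\gamma'$-net of size $\exp\{O(\sqrt N\log N)\}$.

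Following Yatracos (1985), call $g\in G$ *plausible for $j$* if

$$
\Big|\sum_{i\ne j}\sigma_i(B_i-g_i)\Big|\le N^{0.9}
$$

for every sign vector $\sigma$ of a difference of two net elements. Let $I_j$ be the smallest closed interval containing $g_j$ for all plausible $g$, or $[0,1]$ if there are none.

By Hoeffding's inequality, the true vector $z$ is plausible except with probability $\exp\{O(\sqrt N\log N)-2N^{0.8}\}=o(1/\Lambda)$. Suppose $z$ and $g$ are both plausible. Using the sign vector of the difference of their net approximations gives

$$
\sum_{i\ne j}|g_i-z_i|\le D:=2N^{0.9}+8\gamma'N.
$$

By Lemma 2, outside a fixed set of at most $s(1+4D/\eta)$ indices, $|I_j|\le4\gamma$ whenever $z$ is plausible for $j$. Thus $\limsup_N\sup_{x_{1:N}}V\le4\gamma+32s\gamma'/\eta$. Let $\gamma'\to0$, and then $\gamma\to0$.

**Condition 3 implies condition 2.** Keep $\gamma,\eta,s$ as above. Let $0=t_0<\dots<t_M=\infty$ cut $[0,\infty)$ into $M$ cells of equal $\bar F$-mass. For each cell, the vector of its masses under $F_1,\dots,F_N$ lies in $G$ and sums to $N/M$. By Lemma 2 with $z=0$, all but $s(1+4N/(M\eta))$ of the laws $F_j$ give mass less than $2\gamma$ to every cell.

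For such $j$, put $\omega=\sum_{0<l<M}|\hat I_j(\mathbb 1_{[0,t_l]})|$. Let $t$ be the first finite cut point with $F_j(t)\ge1-a+\omega$, or $t=\infty$ if there is none. If $F_j\in\hat{\mathcal F}_j$, then $\hat q_j\le t$, and so $0\le F_j(\hat q_j)-(1-a)\le\omega+2\gamma$. Hence

$$
\operatorname{err}(\mathrm{MCP})\le\frac2{N^2}+2\gamma+M\Big(\sup_{x_{1:N}}V+\frac4N\Big)+\frac sN+\frac{4s}{M\eta}.
$$

Let $N\to\infty$, then $M\to\infty$, then $\gamma\to0$. ∎

### A.6 Proof of Theorem 4

#### A.6.1 The lower bound

The constant functions show that $\mathfrak s(\epsilon,0)\ge2$. Take any $m\ge2$ points that are $(\epsilon,0)$-isolated. Discard one and call its witness $g_0$. Group the others by the sign and dyadic size of $g_j(x_j)-g_0(x_j)$. After a reflection if needed, we obtain $d\ge\epsilon$ and $s\ge\max\{1,cm/\log n\}$ points with

$$
d\le g_j(x_j)-g_0(x_j)\le2d,\qquad g_j(x_i)=g_0(x_i)\quad(i\ne j).
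$$

Set $\Delta=\frac1{32}\min\{\epsilon,\sqrt{s/(n\log n)}\}$ and $\tau=\Delta/d$. Define $P_j$ and $Z_j$ as in Appendix A.5, with this $\tau$. By (12), $\mathbb E_jZ_j\ge\alpha_0\Delta/2$.

The likelihood ratio of $P_j$ to $P_0$ for one observation is $1+\xi$, where $\mathbb E_0\xi=0$ and $|\xi|\le8\Delta\,\mathbb 1\{X=x_j\}$. Put $r=\log(1/\Delta)$. Then $3\le r\le C\log n$ and $8r\Delta\le1$, so

$$
\mathbb E_0(1+\xi)^r\le\mathbb E_0e^{r\xi}\le1+64r^2\Delta^2/s.
$$

The likelihood ratio of the whole validation sample therefore has $r$-norm at most $\exp(64nr\Delta^2/s)\le C$. Hölder's inequality gives $\alpha_0\Delta/2\le C(\mathbb E_0Z_j)^{1-1/r}$. Since $\Delta^{1/(r-1)}\ge e^{-2}$, we get $\mathbb E_0Z_j\ge c_\alpha\Delta$. Averaging over $j$ and taking the supremum over $m$ proves (10).

#### A.6.2 Shrinking posterior intervals

The upper bound rests on a Bayesian argument. Let $g$ have a finitely supported prior on $G$. Let $A\subseteq[N]$ be a set of *active* indices, whose labels have not been seen. Suppose each $g_i$ with $i\in A$ lies almost surely in a known interval of length $w\le1$. Write $s=\mathfrak s(\gamma,w)\le N$, computed among the $N$ indices.

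A *block* draws $b\le N$ indices independently and uniformly from $[N]$, and reveals the labels of those in $A$. Let $D_l$ be the data after $l$ draws, and let $A'$ be the set of active indices never drawn. Define

$$
\bar m_i=\frac1b\sum_{l=0}^{b-1}\mathbb E[g_i\mid D_l].
$$

The important feature of the next bound is the factor $p$. It will let us halve a tail probability at essentially the same cost, however small that probability already is.

**Lemma 3.** *Let $p\in(0,1]$, and let $u_i$ be constants with $\mathbb P\{g_i>u_i\}\le p$ for all $i\in A$. Then*

$$
\mathbb E\sum_{i\in A'}\mathbb 1\{g_i\ge u_i+\gamma\}\,(u_i-\bar m_i)_+^2\le17\,p\,wN\sqrt{s\log(e/p)/b}.\tag{16}
$$

*The mirrored statement holds for lower tails.*

*Proof.* Only the set $A_0$ of $i\in A$ with $\mathbb P\{g_i\ge u_i+\gamma\}>0$ contributes. For these indices, $g_i\ge u_i-w$ almost surely.

Let $T$ contain each element of $A_0$ with probability $\lambda$, independently of everything else. Put $Z=\{i\in T:g_i>u_i\}$ and

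$$
m_{il}=\mathbb E[g_i\mid D_l]=\mathbb E[g_i\mid D_l,T],\qquad m_{il}^Z=\mathbb E[g_i\mid D_l,T,Z].
$$

*Step 1: revealing $Z$ changes the posterior means little.* This is an information argument in the style of Montanari (2008). The conditional entropy of $Z$ given $T$ is at most $\lambda Np\log(e/p)$. By the chain rule, this bounds the sum over $l<b$ of the mutual information between $Z$ and $D_{l+1}$ given $(D_l,T)$.

The next draw equals $i$ with probability $1/N$. If $i\in A_0$ has not yet been drawn, its label has conditional mean $m_{il}^Z$ given $Z$, and $m_{il}$ without $Z$. Pinsker's inequality therefore gives

$$
\frac2N\sum_{l<b}\mathbb E\sum_{i\in A_0\cap A'}(m^Z_{il}-m_{il})^2\le\lambda Np\log(e/p).\tag{17}
$$

*Step 2: revealing $Z$ exposes most exceedances.* Fix $l$, and let $g'$ be a conditionally independent copy of $g$ given $(D_l,T,Z)$. For $i\in A_0$ we have $(u_i-m_{il}^Z)_+\le w\,\mathbb P\{g_i'\le u_i\mid D_l,T,Z\}$. Writing $\nu_i=\mathbb P\{g_i\ge u_i+\gamma,\ g_i'\le u_i\mid T\}$, it follows that

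$$
\mathbb E\sum_{i\in A_0}\mathbb 1\{g_i\ge u_i+\gamma\}(u_i-m_{il}^Z)_+^2\le w^2\,\mathbb E\sum_{i\in A_0}\nu_i.\tag{18}
$$

Given $T$, each of $g$ and $g'$ is distributed according to the prior, and the two exceed $u$ at the same indices of $T$. Conditionally on $T$, take $\theta=\lceil1/(4p)\rceil$ independent copies $(g^{(t)},g'^{(t)})$ of this pair. The set

$$
A_1=\{i\in A_0:\ g_i'^{(t)}\le u_i\ \text{for all }t\le\theta\}
$$

is independent of $T$. Define $\Gamma$ as in Lemma 1, with ground set $A_1$ and windows $[u_i-w,u_i]$. Every $g^{(t)}$ lies in these windows on $T\cap A_1$.

Let $E_{it}$ be the event that $g_i^{(t)}\ge u_i+\gamma$, that $g_i'^{(t)}\le u_i$, and that both members of every other pair are at most $u_i$ at index $i$. On $E_{it}$ we have $i\in\Gamma(T\cap A_1)$, with witness $g^{(t)}$. For fixed $i$, these $\theta$ events are disjoint. Given $T$, each has probability at least $\nu_i\{1-2p(\theta-1)\}\ge\nu_i/2$. Lemma 1, applied conditionally on $A_1$, yields

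$$
\mathbb E\sum_{i\in A_0}\nu_i\le\frac2\theta\,\mathbb E|\Gamma(T\cap A_1)|\le\frac{8ps}\lambda.\tag{19}
$$

*Step 3: combining the bounds.* By convexity, $(u_i-\bar m_i)_+^2$ is at most the average over $l$ of $2(u_i-m_{il}^Z)_+^2+2(m_{il}^Z-m_{il})^2$. By (17)–(19), the left side of (16) is at most

$$
16w^2ps/\lambda+\lambda N^2p\log(e/p)/b.
$$

Choose $\lambda=(w/N)\sqrt{sb/\log(e/p)}$, which is at most 1. ∎

**Lemma 4.** *Let $J\ge4$ be an integer and $\gamma=w/(8J)$. There is a procedure using $J+1$ blocks that freezes some active indices and gives every other undrawn active index an interval of length at most $3w/4$. The probability that any of these intervals misses its $g_i$ is at most $N2^{-J}$. The expected number of frozen indices is at most $CJ\,\Xi$, where $\Xi=(N/w)\sqrt{sJ/b}$.*

*Proof.* An index stops being active once it is drawn or frozen. Each block uses the current posterior as its prior. For $p\ge2^{-J}$, Lemma 3 gives

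$$
\mathbb E\,\#\{i\in A':\ g_i\ge u_i+\gamma,\ \bar m_i\le u_i-w/32\}\le Cp\,\Xi,\tag{20}
$$

together with its mirror image.

Apply both with $p=1$, letting $u_i$ run through the 33 equally spaced points of the known interval for $g_i$. If $g_i-\bar m_i\ge3w/32$, one of these points lies in $[\bar m_i+w/32,\ g_i-\gamma]$, because $\gamma\le w/32$. The lower side is symmetric. So in every block,

$$
\mathbb E\,\#\{i\in A':\ |g_i-\bar m_i|\ge3w/32\}\le C\,\Xi.\tag{21}
$$

Run one block and call its estimate $\hat g$. Put $h_r=w/4+r\gamma$. In each round $r=1,\dots,J$, run a new block to obtain $\bar m$, and freeze an active index $i$ if either

- (a) $|\bar m_i-\hat g_i|>3w/16$, or
- (b) the updated posterior probability of $|g_i-\hat g_i|>h_r$ exceeds $2^{-r}$.

Condition (a) forces $\bar m_i$ or $\hat g_i$ to be at least $3w/32$ from $g_i$. By (21), it freezes at most $C\,\Xi$ indices in expectation.

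At the start of round $r$, each active index has posterior probability at most $p=2^{1-r}$ of $|g_i-\hat g_i|>h_{r-1}$. This is trivial for $r=1$ and is ensured by (b) afterwards. If (a) fails, then $\bar m_i$ lies at least $w/16$ inside the thresholds $\hat g_i\pm h_{r-1}$.

By (20) and its mirror image, the expected number of undrawn active indices for which (a) fails and $|g_i-\hat g_i|>h_r$ is at most $C2^{-r}\,\Xi$. This expectation equals the expected sum, over the undrawn active indices failing (a), of the posterior probabilities in (b). Hence (b) freezes at most $C\,\Xi$ further indices in expectation.

After round $J$, give each remaining active index the interval $[\hat g_i\pm3w/8]\cap[0,1]$. Since $h_J=3w/8$, each interval misses with posterior probability at most $2^{-J}$. ∎

#### A.6.3 The upper bound

Rules form a compact convex set. The risk in (5), averaged over a prior, is continuous and convex in the rule and affine in the prior. Under these conditions the minimum and supremum can be exchanged (Fan, 1953). It thus suffices to construct a good rule for each finitely supported prior. The rule may be randomized, since averaging its endpoints cannot increase the loss.

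Let $J=\lceil\log_2(\Lambda N^3)\rceil\le64L$. Let $S\le C\log N$ be the number of scales $w=1,\frac34,(\frac34)^2,\dots$ that are at least $\epsilon$. Use blocks of length $b=\lfloor N/(2S(J+1))\rfloor$. If $b=0$, then $N\le CL^2$ and (22) below is trivial. Otherwise $b\ge N/(4S(J+1))$.

Start with all indices active and all intervals equal to $[0,1]$. Apply Lemma 4 at each scale in turn. An index that stops being active keeps its current interval. At each scale, use as prior the law of $g$ given the history and given that no interval so far has missed. If that event has conditional probability zero, stop. Given the history, the event depends only on $g$, so the hypotheses of Lemma 4 hold under this conditioning. The isolation number there is at most $s_\epsilon$, because $w/(8J)\ge w/(512L)$.

The probability of any miss is at most $SN2^{-J}\le S/(\Lambda N^2)$. On the event of no miss, the indices frozen at scale $w$ contribute an expected total length of at most

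$$
w\cdot CJ\,\Xi\le CJN\sqrt{s_\epsilon J/b}.
$$

Indices that remain active to the end have intervals shorter than $\epsilon$.

To obtain a rule for index $j$, run the procedure conditionally on $j$ never being drawn. It then does not use $B_j$. There are at most $N/2$ draws, so this event has probability at least $1/2$, and it is independent of $(g,B)$. The risk is thus at most $2/N$ times the expected total loss of the undrawn indices in the unconditioned procedure. Summing over scales,

$$
V(x_{1:N})\le C\Big(\epsilon+SJ\sqrt{\frac{s_\epsilon J}b}+\frac S{N^2}\Big)\le C\Big(\epsilon+L^{7/2}\sqrt{\frac{s_\epsilon}N}\Big).\tag{22}
$$

Here $s_\epsilon$ may be computed among $x_1,\dots,x_N$. Combining (22) with (7) proves (11). ∎

### A.7 Proof of Corollary 1 and the examples

**Hard clusterings.** Cluster indicators show that $\mathfrak s(1,0)\ge\iota$, so (10) with $\epsilon=1$ gives the lower bound. The upper bound follows from (11) with $\epsilon=1/n$, once we show that

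$$
\mathfrak s(\gamma,\eta)\le4(1+\eta/\gamma)\,\iota.\tag{23}
$$

Take a $(\gamma,\eta)$-isolated family. Cut $\mathbb R$ into uniformly shifted cells of length $\gamma+\eta$, and color the cells black or white by independent fair coins. With probability $\gamma/(\gamma+\eta)$, the window $W_j$ lies in the interior of one cell. In that case $g_j(x_j)$ lies in a different cell. Keep $j$ if, in addition, the first cell is white and the second is black.

For kept indices $i\ne j$, the value $g_j(x_i)$ is white and $g_j(x_j)$ is black. The clustering underlying $g_j$ therefore separates $x_j$ from all other kept points, and at most $\iota$ indices are kept. Taking expectations proves (23).

For the last claim, take $s>n/(1-\alpha)$ points as in the definition of $\iota$. Under $P_0$, let $X$ be uniform on them and let $R$ be independent and uniform on $[0,1]$. Changing the score law at $x_j$ alone to the uniform law on $[0,M]$ gives another member of the model. The two validation samples can be coupled to agree unless they contain $x_j$, which has probability at most $n/s$. Validity at $x_j$ gives

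$$
1-\alpha\le n/s+\mathbb E_0|\hat A(x_j)|/M.
$$

Letting $M\to\infty$ shows that $\mathbb E_0|\hat A(x_j)|=\infty$. ∎

**One split.** A point that is alone on its side of a split is the unique maximizer or minimizer of some coordinate. So $\iota\le2d$, and the points $\pm e_1,\dots,\pm e_d$ attain this bound.

**Lipschitz maps.** Let $K\ge2$, and let $\Pi$ contain all maps that are 1-Lipschitz in total variation. Then $\mathcal G$ is the class of 1-Lipschitz functions into $[0,1]$. Let $P(\gamma)$ be the largest size of a $\gamma$-separated set, for $\gamma\le1$. The functions $(\gamma-\|x-x_j\|)_+$ show that $\mathfrak s(\gamma,0)\ge P(\gamma)$.

Conversely, suppose witnesses $i$ and $j$ both leave their windows upward. Then $\max W_i\ge\max W_j+\gamma-\|x_i-x_j\|$, and likewise with $i$ and $j$ exchanged. Adding the two gives $\|x_i-x_j\|\ge\gamma$. The downward case is the same, so $\mathfrak s(\gamma,\eta)\le2P(\gamma)$. On $[0,1]^d$, apply Theorem 4 with $\epsilon=n^{-1/(d+2)}$.

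**Monotone maps.** Let $K=2$ and let $\pi_1$ be nondecreasing on $\mathbb R$. Then $\mathcal G$ is the class of monotone functions into $[0,1]$. Raising one step of a staircase shows that $\mathfrak s(\gamma,0)\ge\lfloor1/\gamma\rfloor$.

For two nondecreasing witnesses that leave their windows upward, $x_j\le x_i$ implies $\max W_i\ge\max W_j+\gamma$. The other three combinations of directions are similar, so $\mathfrak s(\gamma,\eta)\le4(1+1/\gamma)$. Apply Theorem 4 with $\epsilon=n^{-1/3}$.

**Intervals, half-planes and logistic gates.** In a finite subset of the line, each point is cut off from the rest by an interval. In a finite subset of a circle, each point is cut off by a half-plane. Logistic gates with unrestricted coefficients approximate these half-plane indicators on finite sets. In all three cases, condition 3 of Theorem 3 fails at $\gamma=1/2$.

Finally, points that can each be cut off by a half-plane are in convex position. For $k$ independent uniform points in a square, this has probability $\big(\binom{2k-2}{k-1}/k!\big)^2$ (Valtr, 1995). So $N$ such points contain $k$ in convex position with probability at most $(CN/k^3)^k$, and the largest such subset has expected size $O(N^{1/3})$. Applying (23) and (22) to the observed features, and then (7), bounds the mean coverage error of MCP by $CL^5n^{-1/3}$.
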